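# A Rao Bound for Sliced Space-filling Designs with Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an $n$-run design on a convex mixture region with $q$ process variables at $s$ levels. Each level combination of $t$ process variables defines a slice, and $\omega$ denotes the mean chi-squared imbalance of the slice sizes. For a fixed region and fixed $s$ and $t$, we prove that in any $k$-dimensional projection onto mixture components, the average energy distance of these slices is at least a constant times
$$n^{-1-1/k}\big(\omega+q^{-\lfloor t/2\rfloor}\big)^{-1/k}.$$
For $1/n\le\omega\le1$ this order is attained in three cases: (a) $\omega\ge q^{-\lfloor t/2\rfloor}$; (b) $s=2$ or $t\le2$; (c) $s$ is a prime power and $t\in\{3,4\}$, except for $(t,k)=(3,1)$. In cases (a) and (b), one design attains it in all projections of dimension at least two, and up to a power of $\log n$ in dimension one. We also construct sliced designs with arbitrary slice sizes whose full design and slices all have optimal order in every projection of dimension at least two.

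## 1 Introduction

A mixture experiment often has process variables as well as mixture components. A sliced space-filling design (Qian, 2012) gives each level combination of the process variables its own evenly spread subdesign. Xiong, Qin, Huang and Ning (2025) constructed such designs on convex mixture regions by minimizing energy distances, and proved that the full design and the slices converge to the target distribution.

They closed with two problems. The first is that the number of level combinations is exponential in the number $q$ of process variables. They suggested requiring uniformity only at the levels of one or two variables at a time. The second is that the energy distance is isotropic and may neglect low-dimensional projections.

Both problems have been studied on the hypercube. Marginally coupled designs (Deng, Hung and Lin, 2015) and doubly coupled designs (Yang, Lin, Zhou and He, 2022) combine an orthogonal array with slices that are Latin hypercubes. This requirement is rigid: a doubly coupled design with $s$-level factors exists only if $q\le s$. Zhang, Yang and Zhou (2021) gave lower bounds for a joint discrepancy of qualitative and quantitative factors, and Joseph, Gul and Ba (2015) proposed a criterion that rewards good projections.

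For the energy distance, Mak and Joseph (2018) introduced the optimal unsliced point sets. Colasanto, Focardi, Fornasier and Mattesini (2026) showed that their energy distance has order $n^{-1-1/d}$ for regular $d$-dimensional targets. These results do not say how uniform the slices of a coupled design can be as $q$ grows. Nor do they say whether all projections of a constrained region can be served at once.

This paper addresses both problems at the level of optimal rates.

1. **A lower bound for every design.** If the process variables form an orthogonal array of strength $t$, the $t$-way slices lose a factor of order at least $q^{\lfloor t/2\rfloor/k}$ in a $k$-dimensional projection. Here $q^{\lfloor t/2\rfloor}$ is the order of Rao's (1947) bound on the size of the array. The bound also quantifies how much of this loss can be exchanged for imbalance (Theorem 1).
2. **Matching constructions.** The bound is sharp in cases (a)–(c) of the abstract (Theorem 2). These include one-way and two-way coupling for every number of levels. They also include a case in which linear orthogonal arrays of Rao's order do not exist.
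3. **Simultaneous projections.** For sliced designs, and for coupled designs in cases (a) and (b), serving all projections of dimension at least two costs only a constant factor (Theorems 3 and 4).

Section 2 defines the criteria. Section 3 states the bounds and describes the constructions. Section 4 compares them with existing designs, and Section 5 lists what remains open. All proofs are in the supplementary material at the end.

## 2 Preliminary

### 2.1 Mixture experiments with process variables

Let $\mathcal X$ be a compact convex subset, of dimension $d\ge1$, of the simplex $\{x\in\mathbb R^p:x_j\ge0,\ \sum_jx_j=1\}$. Let $F$ be the uniform distribution on $\mathcal X$.

For $u\subseteq\{1,\dots,p\}$, write $x_u$ for the corresponding subvector, and $\mathcal X_u$ and $F_u$ for the images of $\mathcal X$ and $F$. Put $k=k(u)=\dim\mathcal X_u$. We consider only those $u$ with $k\ge1$. The density of $F_u$ on $\mathcal X_u$ is proportional to the volume of a fibre of the projection, so it is bounded.

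There are $q$ process variables, each with $s\ge2$ levels. We label the levels by the elements of an abelian group $\mathbb G$ of order $s$. A design is a list $D=\{(x_i,z_i)\}_{i=1}^n$ in $\mathcal X\times\mathbb G^q$, with repetitions allowed.

Fix $t\ge1$, assume $q\ge t$, and put
$$R_*=q^{\lfloor t/2\rfloor}.$$
Constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\mathcal X$, $s$ and $t$.

### 2.2 Sliced and coupled designs

For a complex measure $\eta$ on $\mathcal X$ of total mass zero, let
$$\|\eta\|_u^2=-\iint|x_u-y_u|\,d\eta(x)\,d\bar\eta(y).$$
Since $|x|=\pi^{-1/2}\int_0^\infty(1-e^{-|x|^2/\rho^2})\,d\rho$, we have
$$\|\eta\|_u^2=\frac1{\sqrt\pi}\int_0^\infty\iint e^{-|x_u-y_u|^2/\rho^2}\,d\eta(x)\,d\bar\eta(y)\,d\rho. \tag{1}$$
Thus $\|\cdot\|_u$ is a Hilbert seminorm. It satisfies $\|\delta_x-\delta_y\|_u^2=2|x_u-y_u|$ and $\|\delta_x-F\|_u\lesssim1$.

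**Definition 1.** For a finite multiset $\mathcal P\subset\mathcal X$, put $\eta_{\mathcal P}=\sum_{x\in\mathcal P}(\delta_x-F)$. The energy distance of $\mathcal P$ in the projection $u$ is $E_u(\mathcal P)=\|\eta_{\mathcal P}\|_u^2/|\mathcal P|^2$.

For $u=\{1,\dots,p\}$ this is the usual energy distance.

**Definition 2.** For $S\subseteq\{1,\dots,q\}$ and $a\in\mathbb G^S$, the $|S|$-way slice $\mathcal P_{S,a}$ consists of the $x_i$ for which $z_i$ equals $a$ on $S$. Its size is $n_{S,a}$. The *average slice energy* and the *imbalance* of $D$ are
$$A_u(D)=\binom qt^{-1}\sum_{|S|=t}\sum_a\frac{n_{S,a}}nE_u(\mathcal P_{S,a}),\qquad 
\omega(D)=\binom qt^{-1}\sum_{|S|=t}s^t\sum_a\Big(\frac{n_{S,a}}n-\frac1{s^t}\Big)^2 .$$
Empty slices contribute zero to $A_u$.

The inner sum in $A_u$ is the slice criterion of Xiong et al. (2025), applied to the variables in $S$. The imbalance depends only on the process variables, so it is defined for any array $Z$ with rows in $\mathbb G^q$. It vanishes exactly when the array is an orthogonal array of strength $t$. For $n$ independent uniform rows its expectation is $(s^t-1)/n$.

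The two criteria must be studied together. A design that never varies the process variables can have a very small $A_u$, but it gives no information about their effects.

## 3 Coupled designs with mixtures under the energy distance

### 3.1 Energy distance and its factorial decomposition

The *weight* of a character $\chi$ of $\mathbb G^q$ is the number of coordinates on which it depends. Define
$$\eta_\chi=\sum_i\chi(z_i)(\delta_{x_i}-F),\qquad m_\chi=\sum_i\chi(z_i).$$
Let $B_w$ and $W_w$ be the averages of $\|\eta_\chi\|_u^2$ and $|m_\chi|^2$ over the characters of weight $w$. Up to normalization, $(W_w)$ is the generalized wordlength pattern of Xu and Wu (2001). We write $\eta_1$ for $\eta_\chi$ when $\chi$ is trivial.

**Lemma 1.** Every design satisfies
$$\omega(D)=\frac1{n^2}\sum_{w=1}^t\binom tw(s-1)^wW_w,\qquad \frac1{n^2}\sum_{w=0}^tB_w\lesssim A_u(D)\lesssim\frac1{n^2}\sum_{w=0}^tB_w+\omega(D).$$

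### 3.2 The price of balance

A part of $\mathcal X$ containing far fewer than $R_*$ runs cannot balance all $t$-way level combinations. The next inequality makes this local obstruction quantitative. Its proof weights the correlation arguments of Delsarte (1973) and Welch (1974) by a kernel on the mixture region.

**Proposition 1.** Let $g\ge0$ be a continuous positive semidefinite kernel on $\mathcal X$ with $g(x,x)=1$, and write $G(\eta)=\iint g\,d\eta\,d\bar\eta$. Every design satisfies
$$n\lesssim G(\eta_1)+\operatorname{ave}_\chi G(\eta_\chi)+n^2\big(\omega(D)+R_*^{-1}\big)G(F), \tag{2}$$
where the average is over the characters of weight $2\lfloor t/2\rfloor$. The constant does not depend on $g$.

For $g\equiv1$ and $\omega(D)=0$, inequality (2) reads $n\gtrsim R_*$, which is Rao's bound up to a constant. Gaussian kernels give the following theorem.

**Theorem 1.** For every $u$, every $n$-run design satisfies
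$$A_u(D)\gtrsim n^{-1-1/k}\big(\omega(D)+R_*^{-1}\big)^{-1/k}. \tag{3}$$
Also, every $m$-point multiset $\mathcal P$ satisfies $E_u(\mathcal P)\gtrsim m^{-1-1/k}$.

**Theorem 2.** Fix $u$ and let $1/n\le\omega\le1$. Suppose that one of the following holds:

- (a) $\omega\ge R_*^{-1}$;
- (b) $s=2$ or $t\le2$;
- (c) $s$ is a prime power, $t\in\{3,4\}$ and $(t,k)\ne(3,1)$.

Then there is an $n$-run design with
$$\omega(D)\lesssim\omega,\qquad A_u(D)\lesssim n^{-1-1/k}\big(\omega+R_*^{-1}\big)^{-1/k}. \tag{4}$$
In cases (a) and (b) there is also a single design that satisfies (4) for all $u$ with $k\ge2$, and with an extra factor $\log^4(2n)$ in the bound on $A_u$ for all $u$ with $k=1$.

In these cases, reducing the imbalance costs uniformity until $\omega$ reaches $1/R_*$. Any further reduction in the stated range costs only a constant factor.

### 3.3 Construction methods

#### 3.3.1 One sequence for all slices and projections

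Start from a large uniform sample and halve it repeatedly, balancing Fourier features of all projections at each step. Then list the points in the order of the resulting binary tree. Randomized halving is also the basis of kernel thinning (Dwivedi and Mackey, 2024) and of the quadrature rules of Bansal and Jiang (2025). Here the features are reweighted at each level of the tree, which avoids logarithmic losses when $k\ge2$.

**Theorem 3.** For every $n$ there is a random sequence $x_1,\dots,x_n$ in $\mathcal X$ with the following properties for every $u$ with $k\ge2$.

(i) With probability one, every block $\mathcal P$ of $m$ consecutive points has $E_u(\mathcal P)\lesssim m^{-1-1/k}$.

(ii) Let $I\subseteq\{1,\dots,n\}$ be a fixed union of $R$ disjoint nonempty intervals. Put $m=|I|/R$ and $\eta_I=\sum_{i\in I}(\delta_{x_i}-F)$. For every $y>0$, with probability at least $1-e^{-y}$,
$$\|\eta_I\|_u^2\lesssim R\,m^{1-1/k}\big(1+y\,m^{-1/(2k)}\big).$$

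For $k=1$ the corresponding bounds are $m^{-2}\log^4(2m)$ and $R(1+y)\log^3(2n)$.

Cutting this sequence at arbitrary places gives a sliced design. By Theorem 1, its full design and each of its slices have optimal order in all projections with $k\ge2$. The constants do not depend on the number, sizes or order of the slices.

#### 3.3.2 Coupled designs from a given array

Given an array $Z$ with $R$ rows, assign one block of the sequence to each row $z$. Run each blend of that block at the $s$ settings $z+(c,\dots,c)$, $c\in\mathbb G$.

**Theorem 4.** Let $Z$ have $R$ rows and let $n\ge sR$. There is an $n$-run design with $\omega(D)\lesssim\omega(Z)+R/n^2$, and with $\omega(D)\le\omega(Z)$ if $sR$ divides $n$, such that the following hold for all $u$ with $k\ge2$.

(i) The full design and every one-way slice have $E_u\lesssim n^{-1-1/k}$.

(ii) $A_u(D)\lesssim n^{-1}(R/n)^{1/k}$.

(iii) If $Z$ is an orthogonal array of strength $t$ and $n\ge sR(\log2q)^{2d}$, then every $t$-way slice has $E_u\lesssim n^{-1}(R/n)^{1/k}$.

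For $k=1$ the same design satisfies these bounds with an extra factor $\log^4(2n)$.

In case (b) there are orthogonal arrays with $R\asymp R_*$. For run sizes divisible by $sR$, the bound (3) is then attained with exact balance. Under the run-size condition in (iii), even the worst slice attains it.

#### 3.3.3 Three-way and four-way slices without a small orthogonal array

For $s>2$, arrays of Rao's order are not generally available. For example, the cap set theorem of Ellenberg and Gijswijt (2017) implies that a linear three-level array of strength three has $\gtrsim q^{1.08}$ rows, whereas $R_*=q$.

We use instead the larger arrays defined by norm forms, which go back to products of ovoids and to the codes of Dumer (1995) and Yekhanin and Dumer (2004). Their rows are placed along a space-filling curve so that almost every interaction cancels within $O(R_*)$ neighbouring runs. The exceptional interactions become rarer at a geometric rate as the neighbourhood grows.

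**Theorem 5.** Fix $u$ and assume condition (c). There is a constant $C$ such that, for every $n\ge CR_*$, some $n$-run design satisfies
$$A_u(D)+\omega(D)\lesssim n^{-1}(R_*/n)^{1/k}.$$
Its process variables form an orthogonal array of strength $t$ whenever $n$ is divisible by a certain integer depending only on $s$, $t$ and $q$.

## 4 Comparison with existing designs

**Example 1.** The classical combined design repeats one mixture design at all $R$ rows of an array. By Theorem 1 its slices have $E_u\gtrsim(R/n)^{1+1/k}$. For $k\ge2$, Theorem 4 improves on this by a factor of order $R$ with the same number of runs.

**Example 2.** Take the full three-component simplex and $q$ two-level process variables. With an orthogonal array of strength three, the best average energy distance of the three-way slices has order $\sqrt q\,n^{-3/2}$, for the run sizes described after Theorem 4. The same design has order $n^{-3/2}$ for the full design and for each one-way slice. Independent sampling has order $n^{-1}$. To improve on it by a large factor $b$, it is therefore necessary and sufficient to use on the order of $b^2q$ runs.

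**Remark 1.** The results also give the weights for a projection criterion. In case (b), for the same run sizes, consider
$$\sum_{u:\,k(u)\ge2}n^{1+1/k(u)}\Big\{E_u(\{x_1,\dots,x_n\})+R_*^{-1/k(u)}A_u(D)\Big\}$$
over designs with $\omega(D)=0$. By Theorem 4 its minimum is bounded. By Theorem 1, every minimizer therefore has optimal order in each term separately.

## 5 Summary and future research directions

In terms of rates, one-way coupling is free and balanced two-way coupling costs a factor $q^{1/k}$, for every number of levels. For two-level variables, balanced $t$-way coupling costs $q^{\lfloor t/2\rfloor/k}$. In all these cases, projections of dimension at least two add no further cost.

Three questions remain open.

1. Sharpness of (3) is not proved outside cases (a)–(c). The main missing case is $s>2$, $t\ge5$ and $\omega\ll1/R_*$, where Theorem 4 gives the correct power of $n$ but possibly too large a power of $q$.
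2. The simultaneous constructions lose logarithmic factors when $k=1$, and we do not know whether they must.
3. The constants depend on the region, and their growth with the number of components is not studied here.

## Supplementary material: proofs of technical results

### Proof of Lemma 1

Write $\eta_{S,a}=\eta_{\mathcal P_{S,a}}$. If $\chi$ depends only on the coordinates in $S$, then $\eta_\chi=\sum_a\chi(a)\eta_{S,a}$ and $m_\chi=\sum_a\chi(a)n_{S,a}$. Parseval's identity gives
$$s^t\sum_a\|\eta_{S,a}\|_u^2=\sum_\chi\|\eta_\chi\|_u^2,\qquad s^t\sum_a(n_{S,a}-ns^{-t})^2=\sum_{\chi\ne1}|m_\chi|^2,$$
where the sums run over these characters. Exactly $\binom tw(s-1)^w$ of them have weight $w$. Averaging over $S$ proves the formula for $\omega(D)$.

A nonempty slice contributes $\|\eta_{S,a}\|_u^2/(n\,n_{S,a})$ to the inner sum of $A_u$. The lower bound follows from $n_{S,a}\le n$.

For the upper bound, a slice with $n_{S,a}\ge n/(2s^t)$ contributes $\lesssim n^{-2}\|\eta_{S,a}\|_u^2$. Any other slice contributes $O(1)$, which is $\lesssim(n_{S,a}/n-s^{-t})^2$. ∎

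### Proof of Proposition 1

Put $\mu=\sum_i\delta_{x_i}$ and $\mu_\chi=\sum_i\chi(z_i)\delta_{x_i}$. Since $G$ is a nonnegative quadratic form,
$$G(\mu)\le2G(\eta_1)+2n^2G(F),\qquad G(\mu_\chi)\le2G(\eta_\chi)+2|m_\chi|^2G(F). \tag{5}$$
Also $G(\mu)\ge n$, because $g\ge0$. This proves (2) for $t=1$, where $R_*=1$.

Now let $w=2\lfloor t/2\rfloor\ge2$, and let $\kappa(z)$ be the average of $\chi(z)$ over the characters of weight $w$. Then
$$\kappa(z)=\binom qw^{-1}e_w(y_1,\dots,y_q),$$
where $e_w$ is the elementary symmetric polynomial, $y_j=1$ if $z_j=0$, and $y_j=-1/(s-1)$ otherwise.

Write $\sum_jy_j=v\sqrt q$. By Newton's identities, $w!\,e_w$ equals $(\sum_jy_j)^w$ plus a fixed linear combination of other products of power sums. Each such product has $a\le w-2$ factors $\sum_jy_j$ and at most $(w-a)/2$ higher power sums. Every power sum is at most $q$ in absolute value. Since $w$ is even,
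$$w!\,e_w\ge q^{w/2}\Big(v^w-C\sum_{a=0}^{w-2}|v|^a\Big)\ge-C'q^{w/2}.$$
Together with $\binom qw\ge(q/w)^w$, this gives $\kappa(z)\ge-C''/R_*$ for all $z$. As $\kappa(0)=1$ and $g\ge0$,
$$\operatorname{ave}_\chi G(\mu_\chi)=\sum_{i,i'}\kappa(z_i-z_{i'})\,g(x_i,x_{i'})\ge n-\frac{C''}{R_*}G(\mu).$$
Insert (5), and use $W_w\le n^2\omega(D)$ from Lemma 1. ∎

### Proof of Theorem 1

Apply (2) with $g(x,y)=e^{-|x_u-y_u|^2/\rho^2}$, and call the resulting form $G_\rho$. The density of $F_u$ is bounded, so $G_\rho(F)\lesssim\rho^k$. Put
$$\rho_0=c\,\{n(\omega(D)+R_*^{-1})\}^{-1/k}$$
with $c>0$ small. For $\rho\le\rho_0$ the last term of (2) can be absorbed into the left side. Hence
$$G_\rho(\eta_1)+\operatorname{ave}_\chi G_\rho(\eta_\chi)\gtrsim n .$$
Integrating over $0<\rho<\rho_0$ and using (1) gives $B_0+B_{2\lfloor t/2\rfloor}\gtrsim n\rho_0$. Lemma 1 now gives (3).

For an $m$-point multiset, (5) gives $m\le2G_\rho(\eta_{\mathcal P})+Cm^2\rho^k$. Integrating over $0<\rho<cm^{-1/k}$ proves the second assertion. ∎

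### Three lemmas for Theorem 3

Place $\mathcal X_u$ isometrically in $\mathbb R^k$ so that it contains the origin. It then lies in the ball of radius $\sqrt2$. For $\eta$ of total mass zero put
$$\hat\eta(\xi)=\int e^{\mathrm i\xi\cdot x_u}d\eta(x),\qquad J_u\eta=\big(|\xi|^{-(k+1)/2}\hat\eta(\xi)\big)_{\xi\in\mathbb Z^k\setminus\{0\}}.$$
We regard $J_u\eta$ as a vector in a real Hilbert space with norm $|\cdot|$.

**Lemma S1.** $\|\eta\|_u\lesssim|J_u\eta|$.

*Proof.* The Fourier formula for the energy distance (Székely and Rizzo, 2013) states that
$$\|\eta\|_u^2=c_k\int_{\mathbb R^k}|\hat\eta(\zeta)|^2|\zeta|^{-k-1}d\zeta .$$
Take a smooth $\beta$ supported in $(-\pi,\pi)^k$ and equal to one on $\mathcal X_u$. On this cube, expand $e^{\mathrm i\zeta\cdot x}\beta(x)$ in a Fourier series if $|\zeta|\ge1$, and $(e^{\mathrm i\zeta\cdot x}-1)\beta(x)$ if $|\zeta|<1$. In either case the coefficient at $\xi$ is $\lesssim\min(1,|\zeta|)(1+|\xi-\zeta|)^{-k-1}$ in absolute value.

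Integrating against $\eta$ and applying the Cauchy–Schwarz inequality gives
$$|\hat\eta(\zeta)|^2\lesssim\min(1,|\zeta|^2)\sum_{\xi\ne0}(1+|\xi-\zeta|)^{-k-1}|\hat\eta(\xi)|^2.$$
Finally,
$$\int\min(1,|\zeta|^2)|\zeta|^{-k-1}(1+|\xi-\zeta|)^{-k-1}d\zeta\lesssim|\xi|^{-k-1},$$
as one sees by splitting the integral at $|\zeta|=|\xi|/2$. ∎

**Lemma S2** (Bansal, Dadush, Garg and Lovett, 2019). For vectors $v_1,\dots,v_N$ of Euclidean norm at most one, there are random signs $\epsilon_i$ such that $\mathbb E\exp\langle\theta,\sum_i\epsilon_iv_i\rangle\le\exp(C|\theta|^2)$ for all $\theta$, where $C$ is an absolute constant.

Put $\tau_k(N)=N^{1-1/k}$ for $k\ge2$, and $\tau_1(N)=\log^2(2N)$.

**Lemma S3.** Any multiset of $N$ points of $\mathcal X$, with $N$ even, has a random split into equal halves with the following properties. Let $Y$ be the counting measure of the first half minus that of the second. For every $u$:

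1. $|J_uY|^2\lesssim\tau_k(N)$ with probability one.
2. There is a positive semidefinite operator $\Gamma_u$ of finite rank such that $\mathbb E\exp\langle\theta,J_uY\rangle\le\exp(\langle\theta,\Gamma_u\theta\rangle/2)$ for all $\theta$.
3. $\operatorname{tr}\Gamma_u\lesssim\tau_k(N)$, and $\|\Gamma_u\|\lesssim N^{1-3/(2k)}$ if $k\ge2$.

*Proof.* For each $u$ put $L=N^{1/k}$ and
$$b_\xi=\begin{cases}L^{-1}\max(1,L/|\xi|)^{k-1/2},&k\ge2,\\[2pt] \log(2N)/\min(|\xi|,N),&k=1.\end{cases}$$
Summing separately over $|\xi|\le L$ and $|\xi|>L$ gives
$$\sum_{\xi\ne0}\frac{|\xi|^{-k-1}}{b_\xi}\lesssim1,\qquad \sum_{0<|\xi|\le L}b_\xi+N\sup_{|\xi|>L}b_\xi\lesssim\tau_k(N). \tag{6}$$
For $k\ge2$, the low-frequency parts of these two sums are $L^{3/2-k}\sum|\xi|^{-3/2}\lesssim1$ and $L^{k-3/2}\sum|\xi|^{1/2-k}\lesssim L^{k-1}$.

Let $b$ denote the diagonal operator with entries $b_\xi$. Pair the points arbitrarily, and associate with a pair $(x,x')$ the vector
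$$\bigoplus_u b^{-1/2}J_u(\delta_x-\delta_{x'}).$$
By (6) these vectors have bounded norm. Apply Lemma S2 in their span, and multiply all signs by one further independent uniform sign. The sign of each pair decides which of its points enters the first half. Thus $Y$ has a symmetric law.

Let $\Pi_u$ be the orthogonal projection onto the span of the $u$-components of these $N/2$ vectors. Property 2 holds with $\Gamma_u=Cb^{1/2}\Pi_ub^{1/2}$. Since $\Pi_u$ has rank at most $N/2$, (6) bounds the trace. The operator norm is at most $C\max_\xi b_\xi$. This proves property 3.

Property 2 implies $\mathbb E|J_uY|^2\le\operatorname{tr}\Gamma_u$. So the event that $|J_uY|^2\le2^{p+1}\operatorname{tr}\Gamma_u$ for all $u$ has probability at least $1/2$. Condition on this event to obtain property 1.

The conditional law is still symmetric. With $h=\langle\theta,\Gamma_u\theta\rangle/2$, its moment generating function is therefore at most
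$$1+2\,\mathbb E\big(\cosh\langle\theta,J_uY\rangle-1\big)\le1+2(e^h-1)\le e^{2h}.$$
Properties 2 and 3 persist with $2\Gamma_u$ in place of $\Gamma_u$. ∎

### Proof of Theorem 3

Let $N_0$ be a power of two with $n^2\le N_0\le2n^2$. Fix a multiset $\mathcal P_0$ of $N_0$ points with $\|\eta_{\mathcal P_0}\|_u^2\lesssim N_0$ for all $u$. An independent uniform sample has this property with positive probability.

Split $\mathcal P_0$ recursively by Lemma S3, using fresh randomness at each node. List the leaves in order and keep the first $n$. Each node corresponds to a dyadic interval $V$ of indices, with halves $V^+$ and $V^-$ and signed measure $Y_V$.

For $I\subseteq\{1,\dots,n\}$, the Haar expansion of its indicator gives
$$\eta_I=\frac{|I|}{N_0}\eta_{\mathcal P_0}+\sum_V\gamma_VY_V,\qquad\gamma_V=\frac{|I\cap V^+|-|I\cap V^-|}{|V|}. \tag{7}$$
The first term has norm $O(1)$. The coefficients are deterministic and satisfy
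$$|\gamma_V|\le\min(1,|I|/|V|),\qquad \sum_V\gamma_V^2|V|\le|I|.$$
If $I$ is a union of $R$ intervals, at most $2R$ coefficients on each level are nonzero.

*Proof of (i).* Take $R=1$ and $|I|=m$. Lemmas S1 and S3 give
$$\|\eta_I\|_u\lesssim1+\sum_{N=2,4,8,\dots}\min(1,m/N)\,\tau_k(N)^{1/2}.$$
This is $\lesssim m^{(1-1/k)/2}$ for $k\ge2$, and $\lesssim\log^2(2m)$ for $k=1$.

*Proof of (ii).* Put $M=\sum_V\gamma_VJ_uY_V$ and $\Gamma=\sum_V\gamma_V^2\Gamma_{u,V}$, where $\Gamma_{u,V}$ is the operator of Lemma S3 at the node $V$. For fixed $0<a\le1$, splitting the sum at $|V|=m$ gives
$$\sum_V\gamma_V^2|V|^a\lesssim Rm^a+|I|m^{a-1}=2Rm^a.$$
Hence, with probability one, $\operatorname{tr}\Gamma\le T$ and $\|\Gamma\|\le\sigma$, where
$$T=CRm^{1-1/k},\qquad\sigma=CRm^{1-3/(2k)}\qquad(k\ge2).$$
For $k=1$ we may take $T=\sigma=CR\log^3(2n)$.

Each $\Gamma_{u,V}$ is known before $V$ is split. Successive conditioning therefore yields
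$$\mathbb E\exp\big(\langle\theta,M\rangle-\langle\theta,\Gamma\theta\rangle/2\big)\le1 .$$
There are finitely many outcomes, so we may work in a finite-dimensional space. Following the standard method of mixtures, integrate over $\theta\sim N(0,\sigma^{-1}\mathrm{Id})$ to obtain
$$\mathbb E\Big[\det(\mathrm{Id}+\Gamma/\sigma)^{-1/2}\exp\big(\tfrac12\langle M,(\sigma\,\mathrm{Id}+\Gamma)^{-1}M\rangle\big)\Big]\le1.$$
The determinant is at most $e^{T/\sigma}$ and $\|\Gamma\|\le\sigma$, so
$$\mathbb E\exp\big(|M|^2/(4\sigma)\big)\le e^{T/(2\sigma)}.$$
Thus $|M|^2\le2T+4\sigma y$ with probability at least $1-e^{-y}$. Lemma S1 and (7) complete the proof. ∎

### Proof of Theorem 4

Put $n'=\lfloor n/s\rfloor$. Give each row of $Z$ multiplicity $\lfloor n'/R\rfloor$ or $\lfloor n'/R\rfloor+1$, with total $n'$.

Choose the rows of larger multiplicity as a uniformly random subset. The sum of a character over the resulting $n'$ rows then has mean $(n'/R)\sum_{z\in Z}\chi(z)$ and variance at most $R$. By Lemma 1, some choice has imbalance at most $\omega(Z)+CR/n^2$. Fix this choice.

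Cut the sequence of Theorem 3, of length $n'$, into $R$ blocks with these multiplicities as lengths. Run each blend in the block of $z$ at all settings $z+(c,\dots,c)$. This multiplies the run size by $s$ and each character sum by $0$ or $s$, so it does not increase the imbalance.

Finally add $n-sn'<s$ copies of the first run. This changes each character sum and each $\|\eta_{S,a}\|_u$ by $O(1)$, and it creates no new nonempty slice. The assertions about $\omega(D)$ follow. The added runs affect only the constants below, so we disregard them.

(i) Each one-way slice is the whole sequence, and the full design consists of $s$ copies of it. Apply Theorem 3(i).

(ii) A $t$-way slice contains each member of the sequence at most once. If it is nonempty, its index set $I$ is a union of some number $R'$ of blocks, and $|I|/R'\asymp n/R$. Integrating the tail bound of Theorem 3(ii) gives
$$\mathbb E\,\frac{\|\eta_I\|_u^2}{n|I|}\lesssim\frac1n\Big(\frac Rn\Big)^{1/k}.$$
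Sum over $a$ and average over $S$. By Markov's inequality, (ii) holds for all $u$ with probability at least $2/3$.

(iii) Now $R'=Rs^{1-t}$, so $|I|\asymp n$. Apply Theorem 3(ii) with $y=C\log(2q)$ to each of the at most $2^p(sq)^t$ triples $(u,S,a)$. The run-size condition gives $y(n/R)^{-1/(2k)}\lesssim1$. Hence (iii) also holds with probability at least $2/3$, and some outcome satisfies (i)–(iii) together.

For $k=1$, use the last sentence of Theorem 3 in the same argument. In (iii), the case $t=1$ is covered by (i). For $t\ge2$, Rao's bound gives $q\le R\le n$, so $y\lesssim\log(2n)$. ∎

### Two lemmas for Theorem 5

The first lemma is stratification along a Hilbert curve, as in He and Owen (2016). When only one projection is involved, we choose points in $\mathcal X_u$ and lift them arbitrarily to $\mathcal X$.

**Lemma S4.** For every $u$ and $m$ there are independent random points $y_1,\dots,y_m$ in $\mathcal X_u$ whose laws sum to $mF_u$, with the following properties.

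1. For any $\ell$ disjoint blocks of consecutive points, the diameters sum to $\lesssim\ell^{1-1/k}$.
2. $\mathbb E\|\sum_i(\delta_{y_i}-F_u)\|_u^2\lesssim m^{1-1/k}$.

*Proof.* Let $H$ map $[0,1]$ onto a cube containing $\mathcal X_u$, with Hölder exponent $1/k$. Let $\vartheta$ be the quantile function of $\min H^{-1}(y)$ for $y\sim F_u$. Then $\Psi=H\circ\vartheta$ sends the uniform law on $(0,1)$ to $F_u$.

Since $\vartheta$ is monotone, its oscillations over $\ell$ disjoint intervals sum to at most one. By concavity, the images of these intervals under $\Psi$ have diameters summing to $\lesssim\ell^{1-1/k}$.

Take $y_i=\Psi(U_i)$ with independent $U_i$ uniform on $((i-1)/m,i/m)$. Property 1 follows. By independence, the expectation in property 2 is the sum of the variances of the $\delta_{y_i}$. Each variance is at most twice the diameter of the image of its interval. ∎

Now let $s$ be a prime power, $\mathbb G=\mathbb F_s$ and $t\in\{3,4\}$. Choose $Q=s^e$ with $e$ odd and $q\le Q\le s^2q$. Fix distinct $\alpha_1,\dots,\alpha_q\in\mathbb F_Q$, and define
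$$h_0(\alpha)=(1,\alpha)\quad(t=3),\qquad h_0(\alpha)=(1,\alpha,\alpha^{s+1})\quad(t=4).$$
These vectors lie in an $\mathbb F_s$-vector space $V_0$ of size $R=sQ^{t-2}\asymp R_*$.

Write $\alpha$ in coordinates over $\mathbb F_s$ and pad with zeros at the end. Cut the result into $K=\lceil e/(t-1)\rceil$ pieces $\alpha^{(1)},\dots,\alpha^{(K)}$, each regarded as an element of $\mathbb F_{s^{t-1}}$. For $1\le\nu\le K$, let $h_\nu(\alpha)\in\mathbb F_s$ be the field norm of $\alpha^{(\nu)}$.

For $c\in\mathbb F_s^q$ put $H_\nu(c)=\sum_jc_jh_\nu(\alpha_j)$. The *depth* of $c$ is the least $\nu\ge0$ with $H_\nu(c)\ne0$.

**Lemma S5.** Every nonzero $c$ of Hamming weight less than $t$ has depth zero. Every $c$ of weight $t$ has depth at most $K$. Among the vectors of weight $t$, the proportion with depth $\nu\ge1$ is $\lesssim R^{-1}s^{-(t-1)\nu}$.

*Proof.* Suppose that $c$ has weight $w$, $1\le w\le t$, and $H_0(c)=0$. Restrict all indices to the support of $c$. The equations $\sum c_j=\sum c_j\alpha_j=0$ force $w\ge3$.

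We first show that
$$\alpha_j=a+b\lambda_j\quad\text{with }a,b\in\mathbb F_Q,\ b\ne0,\text{ and distinct }\lambda_j\in\mathbb F_s. \tag{8}$$
Give $\mathbb F_Q^w$ the nondegenerate symmetric bilinear form $\sum_jc_jy_jy'_j$. The all-ones vector $\mathbf 1$ is isotropic. So $\mathbf 1^\perp/\langle\mathbf 1\rangle$ is a nondegenerate space of dimension $w-2$, defined over $\mathbb F_s$. The nonconstant vector $(\alpha_j)$ spans a line $\Lambda$ in this space, and (8) says that $\Lambda$ is defined over $\mathbb F_s$.

This is automatic if $w=3$. If $w=4$, let $\mathrm{Fr}$ be the coordinatewise $s$th power. The equation $\sum c_j\alpha_j^{s+1}=0$ gives $\mathrm{Fr}\,\Lambda=\Lambda^\perp$. Since $\mathrm{Fr}$ commutes with orthogonal complementation, $\mathrm{Fr}^2\Lambda=\Lambda$. Also $\mathrm{Fr}^e$ is the identity and $e$ is odd. Hence $\mathrm{Fr}\,\Lambda=\Lambda$, which proves (8).

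Substituting (8) into $H_0(c)=0$ gives $\sum_jc_j\lambda_j^l=0$ for $0\le l\le t-2$. For $t=4$ this uses $\alpha_j^{s+1}=(a+b\lambda_j)(a^s+b^s\lambda_j)$. The Vandermonde determinant now shows that $w=t$ and $\sum_jc_j\lambda_j^{t-1}\ne0$.

For $\nu\ge1$ and $\lambda\in\mathbb F_s$, the norm of $a^{(\nu)}+\lambda b^{(\nu)}$ is a polynomial in $\lambda$ of degree at most $t-1$. Its coefficient of $\lambda^{t-1}$ is $h_\nu(b)$. Therefore
$$H_\nu(c)=h_\nu(b)\sum_jc_j\lambda_j^{t-1}.$$
The depth of $c$ is thus the least $\nu$ with $b^{(\nu)}\ne0$, and it is at most $K$.

For depth $\nu$ there are at most $Q$ choices of $a$ and $Qs^{-(t-1)(\nu-1)}$ choices of $b$. There are $O(1)$ choices of the $\lambda_j$ and of the nonzero coefficients. The total number of vectors of weight $t$ is $\asymp Q^t$, which gives the stated proportion. ∎

### Proof of Theorem 5

Let $n\ge R$, and take $y_1,\dots,y_n$ from Lemma S4. For $0\le\nu\le K$, cut the positive integers into consecutive *level-$\nu$ blocks* of length $m_\nu=Rs^\nu$.

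Assign digits to the runs by independent nested randomizations, in the manner of Owen (1995).

- In each level-0 block, give the $R$ runs the values $v_0\in V_0$ in a uniformly random order.
- In each level-$\nu$ block with $\nu\ge1$, give the $s$ sub-blocks the values $v_\nu\in\mathbb F_s$ in a uniformly random order.

Keep the first $n$ runs. In a run with digits $v_0,\dots,v_K$, set process variable $j$ to
$$v_0\cdot h_0(\alpha_j)+\sum_{\nu=1}^Kv_\nu h_\nu(\alpha_j),$$
where the dot product refers to a fixed basis of $V_0$.

Fix a nontrivial additive character $\psi$ of $\mathbb F_s$. The character $\chi(z)=\psi(c\cdot z)$ takes the value $\psi(\sum_\nu v_\nu\cdot H_\nu(c))$ on this run.

Put $f_i=(\delta_{y_i}-F_u,\,1)$, an element of the Hilbert sum of the energy space and $\mathbb C$. Then $|f_i|\lesssim1$, $|f_i-f_{i'}|^2=2|y_i-y_{i'}|$, and
$$\Big|\sum_i\chi(z_i)f_i\Big|^2=\|\eta_\chi\|_u^2+|m_\chi|^2. \tag{9}$$

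Let $c$ have depth $\nu$. Condition on the points and on the digits above level $\nu$, which are constant on each level-$\nu$ block. The contributions of the level-$\nu$ blocks to $\sum_i\chi(z_i)f_i$ are then independent with mean zero, so their second moments add.

On a complete block the $\chi(z_i)$ sum to zero. There we may replace $f_i$ by $f_i-f_{i_0}$, where $i_0$ is the first index of the block. At most one block is incomplete.

*Depth zero.* Distinct runs in one block satisfy $\mathbb E\,\chi(z_i)\overline{\chi(z_{i'})}=-1/(R-1)$. Hence, for any fixed vectors $f_i'$ indexed by runs of that block,
$$\mathbb E\Big|\sum_i\chi(z_i)f_i'\Big|^2\le2\sum_i|f_i'|^2 .$$
A complete block therefore contributes at most $4R$ times its diameter, and an incomplete block contributes $O(R)$. By Lemma S4, the expectation of (9) is $\lesssim R(n/R)^{1-1/k}$.

*Depth $\nu\ge1$.* By the triangle inequality, a complete block contributes at most $2m_\nu^2$ times its diameter. The expectation of (9) is therefore
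$$\lesssim m_\nu^2(n/m_\nu)^{1-1/k}+\min(m_\nu,n)^2.$$

Average over $c$ using Lemma S5. For $1\le w\le t$,
$$\mathbb E(B_w+W_w)\lesssim R\Big(\frac nR\Big)^{1-1/k}\sum_{\nu\ge0}s^{-(t-2-1/k)\nu}+\sum_{\nu\ge1}\frac{\min(Rs^\nu,n)^2}{R\,s^{(t-1)\nu}}.$$
The first series converges because $(t,k)\ne(3,1)$. The second is $O(R)$ for $t=4$. For $t=3$ it is $O(R\log(2n/R))$, and in that case $k\ge2$. So the right side is always $\lesssim R(n/R)^{1-1/k}=n(R/n)^{1/k}$.

Lemma S4 also gives $\mathbb EB_0\lesssim n^{1-1/k}$. By Lemma 1,
$$\mathbb E\{A_u(D)+\omega(D)\}\lesssim n^{-1}(R/n)^{1/k},$$
and some outcome satisfies this bound.

If $Rs^K$ divides $n$, all blocks are complete. Every character of weight between $1$ and $t$ then sums to zero, so $\omega(D)=0$. ∎

### Proof of Theorem 2

We may assume $n\ge s$, since otherwise any design will do.

*Case (a).* Put $R=\min(\lfloor1/\omega\rfloor,\lfloor n/s\rfloor)$, so that $R\asymp1/\omega$. Choosing rows independently and uniformly shows that some $R$-row array has imbalance at most $(s^t-1)/R$. Theorem 4 gives the simultaneous assertion.

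To remove the logarithm for a single $u$ with $k=1$, distribute $n$ runs among the rows with nearly equal multiplicities, as in the first step of the proof of Theorem 4. Give each row its own independent sample from Lemma S4. The error measure of each row has mean zero and second moment $O(1)$. A slice made of $R'$ rows thus has $\mathbb E\|\eta_{S,a}\|_u^2\lesssim R'$ and size $\asymp R'n/R$. Hence $\mathbb EA_u\lesssim R/n^2$, as required.

In the other two cases we may assume $\omega<1/R_*$. We may also assume $n\ge CR_*$ for any fixed $C$. Otherwise $\omega\asymp1/R_*$, and case (a) applies with $1/R_*$ in place of $\omega$.

*Case (b).* It suffices to find an orthogonal array of strength $t$ with $R\lesssim R_*$ rows. The arguments for case (a) then give the bounds on $A_u$, together with $\omega(D)\lesssim R/n^2\le\omega$.

For $t=1$, use the $s$ constant rows. For $s=2$, duals of extended BCH codes give arrays of strength $t$ with $q$ columns and at most $2(2q)^{\lfloor t/2\rfloor}$ rows (Alon, Babai and Itai, 1986; Hedayat, Sloane and Stufken, 1999).

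For $t=2$ and arbitrary $s$, we use the classical construction of generalized conference matrices. Take a power $Q$ of a fixed prime congruent to $1$ modulo $s$, with $q\le Q\lesssim q$. Let $\operatorname{ind}:\mathbb F_Q^*\to\mathbb Z_s$ be a surjective homomorphism. Index the rows by $(a,b,c)\in(\mathbb F_Q\cup\{\infty\})\times\mathbb Z_s^2$. The entry in column $\alpha\in\mathbb F_Q$ is
$$\begin{cases}c,&a=\infty,\\ c+b,&a=\alpha,\\ c+\operatorname{ind}(a-\alpha),&\text{otherwise.}\end{cases}$$

Consider two columns $\alpha\ne\alpha'$. As $a$ runs over the values other than $\alpha$ and $\alpha'$, the ratio $(a-\alpha)/(a-\alpha')$, read as $1$ at infinity, runs once over $\mathbb F_Q^*$. On the remaining rows, $b$ makes the difference of the two entries uniform. The difference is therefore uniform overall, and $c$ makes the pair uniform. This is an array of strength two with $s^2(Q+1)\lesssim q$ rows.

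*Case (c).* Theorem 5 gives the bound on $A_u$, and it gives $\omega(D)\lesssim1/n\le\omega$. ∎
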